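\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\F}{{\bf F}}
\newcommand{\Cc}{{\bf C}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vx}{{\bf x}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{\bf A Dimension Count for Chen's Upper Bound on Linear Insertion-Deletion Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of Chen's upper bound on the insdel distance of a linear code, in terms of an information free coordinate subset and the zeros of a non-zero codeword before and after this subset. The proof compares two dimensions and constructs no codeword. The same count works for any non-empty coordinate subset satisfying a rank inequality, and in this form it also gives the half-Singleton bound and, for codes without the all-one codeword, the strict half-Singleton bound.
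\end{abstract}

\section{Introduction}

An insertion or a deletion moves every later symbol of a word, and codes against such errors have been studied since Levenshtein \cite{L65}. For these errors linearity is a real restriction. Abdel-Ghaffar, Ferreira and Cheng \cite{AGFC} showed that no linear code of rate above $\frac12$ corrects one deletion, and several upper bounds special to linear codes have followed.\\

Throughout, $\Cc\subset\F_q^n$ is a linear $[n,k]_q$ code with $k\geq1$. For a set $A$ of coordinate positions, $\va_A$ is the word formed by the entries of $\va$ at $A$, read from left to right. We write $\Phi_A:\Cc\longrightarrow\F_q^{|A|}$ for the projection $\va\mapsto\va_A$, and $\rk(A)=\dim\Phi_A(\Cc)$.\\

The insdel distance of two words is the least number of insertions and deletions turning one into the other, and $d_{insdel}$ is its minimum over pairs of distinct codewords. If two distinct codewords have a common subsequence of length $l$, then
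$$d_{insdel}\leq 2(n-l),$$
since we can delete $n-l$ symbols and then insert $n-l$ symbols. Equality holds for the largest such $l$, see \cite[Lemma 1]{Duc21}. Our upper bounds need only the inequality.\\

The bound $d_{insdel}\leq2(n-k)$ for $n>k\geq2$ was obtained in \cite{Duc21} for Reed-Solomon codes over large fields and in \cite{CZ22} for all linear codes. Cheng, Guruswami, Haeupler and Li \cite{CGHL21} found the half-Singleton bound, whose non-asymptotic form is
$$d_{insdel}\leq\max\{2(n-2k+2),2\}.$$
Ji, Zheng, Chen and Wang \cite{JZCW} lowered $n-2k+2$ to $n-2k+1$ for codes without the all-one codeword. This is the strict half-Singleton bound. The main result of Chen \cite[Theorem 2.1]{Chen} takes account of where the independent coordinates and the zeros of a codeword lie, and it can be much stronger than these bounds. Its proof, the only one we know of, builds two close codewords from partial sums. The half-Singleton bound for general linear codes is treated in \cite{Chen} by a separate argument.\\

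We prove Chen's theorem at full strength, as Theorem 2.1 below, from the rank-nullity theorem alone. The original proof is already elementary, and what we remove is its construction together with the calculation that verifies it. Our proof sees the two hypotheses only through two ranks. It therefore also gives Theorem 2.2, from which both half-Singleton bounds follow.\\

The ingredients have precedents. The way we align two codewords is Chen's, and for one deletion it goes back to \cite[Lemma 1]{AGFC}. An alignment is treated as a linear system in a pair of codewords in \cite{CST} and \cite[Theorem 3.1]{JZCW}, and the latter proof uses the fact that a word equal to its own shift is constant. The closest argument is that of Verma, Hollanti and Tajeddine \cite[Lemma 6]{VHT}, who compare the dimension of such a solution space with that of its diagonal part to bound the rate of list decodable codes. Our observation is that this comparison proves Chen's theorem, once the unshifted positions are counted by their rank and not by their number.\\

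\section{Main results}

Following \cite{Chen}, a set $S$ of coordinate positions is called information free if $\Phi_S$ is surjective.\\

{\bf Theorem 2.1 (Chen \cite{Chen}).} {\em Let $S=\{i_1<\cdots<i_h\}$, $h\geq1$, be an information free subset for a linear $[n,k]_q$ code $\Cc$. Suppose that a non-zero codeword $\vx$ vanishes on a set $Z$ of $n-h-t$ positions outside the interval $[i_1,i_h]$. Then
$$d_{insdel}\leq2(t+1).$$}

\begin{proof}
Consider the following homogeneous linear system in $(\va,\vb)\in\Cc\times\Cc$:
\begin{equation}\label{sys}
\va_Z=\vb_Z,\qquad a_{i_j}=b_{i_{j+1}}\quad(1\leq j<h).
\end{equation}
As $Z$ lies outside $[i_1,i_h]$, it says that $\va_{Z\cup S\setminus\{i_h\}}=\vb_{Z\cup S\setminus\{i_1\}}$. This is a common subsequence of length $n-t-1$, so we only need a solution with $\va\neq\vb$.

Since $\Phi_Z$ kills $\vx$, the equations $\Phi_Z(\va-\vb)={\bf 0}$ have rank at most $k-1$, so the solution space has dimension at least
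$$2k-(k-1)-(h-1)=k-h+2.$$
The solutions with $\va=\vb$ are the codewords constant on $S$, and since $\Phi_S$ is surjective they form a space of dimension only $k-h+1$.
\end{proof}

The proof of Chen's theorem is now complete. The rest of this section records what the same count gives when $S$ need not be information free.\\

{\bf Theorem 2.2.} {\em Let $\Cc$ be a linear $[n,k]_q$ code, $S=\{i_1<\cdots<i_h\}$ any non-empty set of positions, and $Z$ a set of positions outside $[i_1,i_h]$. If
\begin{equation}\label{cond}
h-\rk(S)<k-\rk(Z),
\end{equation}
then
$$d_{insdel}\leq2(n-|Z|-h+1).$$
If no codeword is all-one on $S$, the conclusion also holds when the two sides of (\ref{cond}) are equal.}

\begin{proof}
The solution space of (\ref{sys}) has dimension at least $2k-\rk(Z)-(h-1)$. The codewords constant on $S$ form a space of dimension at most $k-\rk(S)+1$, and of dimension $k-\rk(S)$ if none of them is all-one on $S$. In each case the hypothesis makes the first dimension the larger, so (\ref{sys}) has a solution with $\va\neq\vb$. These two codewords have a common subsequence of length $|Z|+h-1$.
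\end{proof}

Theorem 2.1 is exactly the case in which the left side of (\ref{cond}) is zero.\\

{\bf Corollary 2.1.} {\em Let $I$ be an interval of $w$ positions, and suppose that the codewords of $\Cc$ supported in $I$ form a subcode of dimension $r\geq1$. Then
$$d_{insdel}\leq\max\{2(w-\rk(I)-r+2),2\}.$$
If moreover no codeword is all-one on $I$, then
$$d_{insdel}\leq\max\{2(w-\rk(I)-r+1),2\}.$$}

\begin{proof}
Let $Z$ be the complement of $I$, so that $k-\rk(Z)=r$. Enlarge an information set of the non-zero code $\Phi_I(\Cc)$ to a set $S\subset I$ of size $h=\min\{w,\rk(I)+r-1\}$. Then $\rk(S)=\rk(I)$, so (\ref{cond}) holds and $d_{insdel}\leq2(w-h+1)$. This is the first bound.

For the second bound let $E$ be the span of $\Phi_I(\Cc)$ and the all-one word. It has dimension $\rk(I)+1$. Enlarge an information set of $E$ to a set $S\subset I$ of size $h=\min\{w,\rk(I)+r\}$. Restriction to $S$ is injective on $E$, so $\rk(S)=\rk(I)$ and no codeword is all-one on $S$. As $h-\rk(S)\leq r$, Theorem 2.2 again gives $d_{insdel}\leq2(w-h+1)$.
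\end{proof}

For $I=[1,n]$ we have $\rk(I)=r=k$, and Corollary 2.1 becomes the half-Singleton bound of \cite{CGHL21} and the strict half-Singleton bound of \cite{JZCW}. If $I$ is the shortest interval containing the support of a non-zero codeword $\vx$, then $r\geq1$ and $\rk(I)\geq\rk(supp(\vx))$. Hence
$$d_{insdel}\leq2(w-\rk(supp(\vx))+1),$$
which is \cite[Corollary 2.1]{Chen}.\\

\section{Discussion on the proof and the hypotheses}

We first compare the two proofs of Theorem 2.1. The proof in \cite{Chen} prescribes the values
$$a_{i_j}=a_{i_1}-x_{i_2}-\cdots-x_{i_j},\qquad 2\leq j\leq h,$$
lifts them to a codeword $\va$, computes $\va_S+\vx_S$ to check that it is a shift of $\va_S$, and joins this match to the agreements on $Z$. We keep the last step, which is the system (\ref{sys}). The first three steps are replaced by the inequality $k-h+2>k-h+1$, and no entry of $\vx$ outside $Z$ is ever used. The price is that we obtain no formula for the two codewords, which the theorem does not ask for.\\

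Theorem 2.2 is strictly more general than Theorem 2.1. Consider the binary $[7,4]$ code of all words
$$(a,\,b,\,b,\,a+c,\,d,\,d,\,c).$$
Theorem 2.2 with $S=[1,7]$ and $Z=\emptyset$ gives $d_{insdel}\leq2$. To get this from Theorem 2.1 we would need $t=0$, that is, an information free interval supporting a non-zero codeword. But an interval supporting a non-zero codeword contains $\{2,3\}$ or $\{5,6\}$, so it is not information free.\\

The condition $\vx\neq{\bf 0}$ in Theorem 2.1 is implicit in \cite{Chen}, where $\va$ and $\va+\vx$ must be distinct. It is necessary. For the repetition code of length $n\geq2$, the choice $S=\{1\}$, $Z=[2,n]$, $\vx={\bf 0}$ has $t=0$, while $d_{insdel}=2n$. The same example shows that equality cannot always be allowed in (\ref{cond}).\\

The condition on the location of $Z$ in Theorem 2.2 is also necessary. Consider the $[13,4]$ code of all words $(c_1,0,c_2,0,\ldots,0,c_7)$ with $(c_1,\ldots,c_7)$ in the binary $[7,4,3]$ Hamming code. Suppose that a codeword $\va$ with position $i$ deleted equals a codeword $\vb$ with position $j\geq i$ deleted. The two codewords agree outside $[i,j]$ and at all even positions. For odd $p$ with $i<p<j$ we have $a_p=b_{p-1}=0$ and $b_p=a_{p+1}=0$. So they differ in at most two positions and are equal. Thus $d_{insdel}\geq4$. Yet the odd positions $S$ and the even positions $Z$ satisfy (\ref{cond}), with $2(n-|Z|-h+1)=2$. In particular the interval in Corollary 2.1 cannot be replaced by an arbitrary set. This is why we do not derive the bound $\max\{2(d_r-2r+2),2\}$ of \cite[Corollary 2.4]{Chen} in terms of the generalized Hamming weights $d_r$. The code above has $d_4=7$, so that bound needs a further hypothesis.\\

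\section{Conclusion and open problems}

Chen's bound holds because the system (\ref{sys}) has more solutions than there are codewords constant on $S$. The same comparison gives the half-Singleton bound and, in the absence of the all-one codeword, its strict form. We leave two questions.\\

1) For which values of $n$, $k$, $w$, $\rk(I)$ and $r$, and over which fields, is Corollary 2.1 attained with a proper interval $I$? For $I=[1,n]$ the first bound is attained by some Reed-Solomon codes over large fields \cite{CST}.\\

2) Is there a list decoding version of Theorem 2.2 that contains the bounds of \cite{VHT}?\\

\end{document}
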